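# Sharp Bounds for the Least Favorable Distribution in the Monotone Wiener Sequential Testing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional diffusion is observed, at a cost linear in time, in order to decide between two drifts $\mu_0<\mu_1$. Ernst and Mei solved the minimax version of this problem when the signal-to-noise ratio is decreasing and an explicit function $K$ of the coefficients exceeds $-1/2$. They located the least favorable distribution only for a constant ratio, where it is uniform. We determine how far from uniform it can be under their two assumptions. If $v$ is the minimax risk, the least favorable odds $\varphi_0$ of $\mu_1$ satisfy
$$\frac{v}{1-v}\le\varphi_0\le\log\frac1v-2+O\Big(\frac1{\log(1/v)}\Big),$$
uniformly in the coefficients, the initial state and the cost. Examples show that the lower bound and both main terms of the upper bound are best possible, and that the upper bound fails if either assumption is removed. For Bessel processes of dimension at least two, we also find in closed form the limit of the least favorable distribution as the cost tends to zero. This limit has a phase transition in the dimensions.

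**Keywords:** Wiener sequential testing, least favorable distribution, optimal stopping, sharp inequalities, Bessel processes.

**MSC Codes:** Primary: 60G40, 62L10. Secondary: 62C20, 60J60.

## 1. Introduction

Suppose that we watch a diffusion
$$dX_t=\mu_\theta(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0, \tag{1.1}$$
where the functions $\mu_0<\mu_1$ and $\sigma>0$ are known and $\theta\in\{0,1\}$ is not. At a time of our choice we stop and name $\theta$. A wrong answer costs $1$, and each unit of time costs $c$.

Given a prior for $\theta$, this is the Bayesian Wiener sequential testing problem. Its solution is classical when the signal-to-noise ratio (SNR) $\rho=(\mu_1-\mu_0)/\sigma$ is constant ([8, 10]). For non-constant SNR, Gapeev and Shiryaev ([6]) described the Bayes test through two boundaries that depend on the current observation. Johnson and Peskir ([7]) characterized these boundaries for Bessel processes. Ernst and Peskir ([4]) proved that a monotone SNR gives monotone boundaries.

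Ernst and Mei ([3]) introduced the minimax version. They assume that $\rho^2$ is decreasing and that
$$K:=\frac{\mu_0}{\mu_1-\mu_0}-\frac12\Big(\frac{\sigma^2}{\mu_1-\mu_0}\Big)'>-\frac12,$$
or the mirror image of these conditions. They prove that the Bayes test for certain *least favorable* odds $\varphi_0$ of $\theta=1$ is minimax. For constant SNR they find $\varphi_0=1$. Otherwise $\varphi_0$ is a root of an implicit equation, lying somewhere between the two unknown boundaries.

How precisely can $\varphi_0$ be located? Comparing the minimax risk $v$ with the risk of stopping at once gives
$$\frac v{1-v}\le\varphi_0\le\frac{1-v}v. \tag{1.2}$$
We know of no better bound in the literature. Theorem 4.1 shows that the two ends of (1.2) behave very differently under the assumptions above. The lower end cannot be improved at all. The upper end can be replaced by $\log(1/v)+11$, and by $\log(1/v)-2+o(1)$ as $v\to0$, where the constant $-2$ is optimal. Thus no bounded neighborhood of $\varphi_0=1$ covers all these problems, but $\varphi_0$ can grow only logarithmically. If either assumption is dropped, it can grow like a power of $1/v$.

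Theorem 5.1 treats the first example of [3], a Bessel process of dimension $\delta_0$ or $\delta_1$, where $2\le\delta_0<\delta_1$. As $c\to0$, the least favorable probability of $\delta_1$ converges to
$$\max\Big\{\frac{3\delta_0+\delta_1-8}{4(\delta_0+\delta_1-4)},\ 1-\frac{8\delta_1}{(\delta_1-\delta_0+4)^2}\Big\}.$$
For dimension two against dimension three, the limit is $1/4$.

The time change and coordinates used below come from [3, 6, 7], and the monotonicity of the value function from [3, 4]. Our extremal examples perturb the case in which the likelihood ratio is a function of the observation; compare the closed-form solutions in [6]. Section 5 uses exponential tilting as in Chernoff ([2]), applied to a stopping problem as in Beibel and Lerche ([1]). In a different sequential problem, Fellouris and Tartakovsky ([5, Section 2.6]) noted that minimax rules can behave badly when information rates differ. The new ingredient here is a set of inequalities between the two risks of a Bayes test which do not involve the coefficients.

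Section 2 sets up the problem, and Section 3 states the inequalities for Bayes tests. Section 4 derives the bounds on $\varphi_0$ and constructs the examples. Section 5 treats Bessel processes. The inequalities of Section 3 are proved in the Appendix.

## 2. Formulation of the problem

**1.** Write $\mathsf P_i$ for the law of $X$ when $\theta=i$. The following is a standing assumption.

**Assumption 2.1.** The functions $\mu_0<\mu_1$ and $\sigma>0$ are $C^1$ on an open interval $\mathcal X$. Under each $\mathsf P_i$, the solution of (1.1) stays in $\mathcal X$ and $\int_0^\infty\rho^2(X_t)\,dt=\infty$.

The next assumption defines the *monotone* problem. It will be invoked explicitly.

**Assumption 2.2.** The function $\rho^2$ is nonincreasing, and $K\ge-1/2$.

This includes Assumption 3.1 of [3], with the orientation $\mu_0<\mu_1$ used in the proofs there. Replacing $X$ by $-X$ and exchanging the hypotheses reverses the monotonicity of $\rho^2$ and the sign of $K+1/2$, and it inverts the odds. Our bounds therefore hold for $1/\varphi_0$ under Assumption 3.2 of [3].

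**2.** A test is a stopping time $\tau$ together with an $\mathcal F_\tau$-measurable decision $d\in\{0,1\}$. Its risks are
$$R_i=\mathsf P_i(d\ne i)+c\,\mathsf E_i\tau,\qquad i=0,1.$$
For prior odds $\varphi$, put $V(\varphi)=\inf(R_0+\varphi R_1)$, the infimum being over all tests. The Bayes risk is $V(\varphi)/(1+\varphi)$. As a function of $\pi=\varphi/(1+\varphi)$ it is concave and lies between $0$ and $\pi\wedge(1-\pi)$, so it is $1$-Lipschitz.

**3.** Define
$$v=\max_{\varphi}\frac{V(\varphi)}{1+\varphi}, \tag{2.1}$$
and call any maximizer $\varphi_0$ *least favorable*. The risk vectors of mixtures of tests form a convex subset of the plane. By separation, $v$ is the infimum of $R_0\vee R_1$ over such mixtures. The saddle points found in [3, Theorem 4.1] have value $v$, and their odds maximize (2.1). Our results apply to every maximizer.

**4.** Let $F'=\rho/\sigma$. Let $Y$ and $\Phi=e^Z$ be $F(X)$ and the posterior odds, both run in the clock $\int\rho^2(X_s)\,ds$. By Itô's formula, under $\mathsf P_i$,
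$$Z_t=\log\varphi+W^i_t+(i-\tfrac12)t,\qquad dY_t=k(Y_t)\,dt+dZ_t. \tag{2.2}$$
Here $W^i$ is a Brownian motion and $k=(K+\frac12)\circ F^{-1}$. The cost per unit of the new time is $h(Y_t)$, where $h=(c/\rho^2)\circ F^{-1}$. The density of $\mathsf P_1$ with respect to $\mathsf P_0$ on $\mathcal F_t$ is $\Phi_t/\varphi$. The decision $d=1_{\{\Phi_\tau>1\}}$ is optimal, and for $Y_0=y$ we get
$$V(y,\varphi)=\inf_\tau\mathsf E_0\Big[1\wedge\Phi_\tau+\int_0^\tau h(Y_t)(1+\Phi_t)\,dt\Big]. \tag{2.3}$$
By truncation, bounded stopping times suffice in (2.3).

The equation for $Y$ has additive noise and a locally bounded drift, so it has a pathwise unique strong solution ([11]). The filtration is therefore Brownian, and solutions with ordered initial points stay ordered. Under Assumption 2.2, both the function $h$ and the process $U=Y-Z$ are nondecreasing.

Conversely, let $k$ be a constant and let $h$ be smooth with $0<\inf h\le\sup h<\infty$. This pair arises from a problem satisfying Assumption 2.1, namely
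$$\mathcal X=\mathbb R,\qquad\sigma^2=c/h,\qquad\mu_i=(k+i-\tfrac12)\sigma^2. \tag{2.4}$$

**5.** Under Assumption 2.2, $V$ is continuous (Lemma A.1). The terminal cost in (2.3) is bounded and continuous, and the running cost is positive with a divergent integral. The general theory of optimal stopping then shows that
$$\tau=\inf\{t\ge0:V(Y_t,\Phi_t)=1\wedge\Phi_t\}$$
is optimal ([10, Chapter 3], [8, Section 2]; see also [3, Theorem 3.3(I)]). It is finite under both measures, since its expected cost is finite. We call $(\tau,1_{\{\Phi_\tau>1\}})$ *the Bayes test*.

## 3. The two risks of a Bayes test

Split the risk under $\mathsf P_1$ as $R_1=e_1+T_1$, where $e_1=\mathsf P_1(d=0)$ and $T_1=\mathsf E_1\int_0^\tau h(Y_t)\,dt$.

**Theorem 3.1.** *Suppose that Assumption 2.2 holds. For every initial state and every $\varphi>0$, the Bayes test has the following properties.*

(I) *For every $m\ge1$,*
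$$\varphi T_1\le mR_0+\frac\varphi m\,e^{-m-1}.$$

(II) *With $V=R_0+\varphi R_1$,*
$$\varphi e_1\le8R_0+\varphi^{-3/2}V^2.$$

(III) *If $\varphi\ge30$, then*
$$\varphi R_1-(\varphi-1)R_0\le\frac{\varphi}{\varphi-1}\,e^{-\varphi-2+4/(\varphi-1)}+\frac{4e^{28-\varphi}}{\varphi-29}.$$

The proof is given in the Appendix.

**Remark 3.2.** The idea behind (I) is as follows. A test that continues up to odds $e^z$ can be optimal only if the cost rate near that level is at most about $e^{-z}/2$. Monotonicity passes this bound to the lower levels. Under $\mathsf P_1$ the climb takes time about $2z$, so $T_1$ is at most about $ze^{-z}$. The error probability under $\mathsf P_0$ is about $\varphi e^{-z}$. The two risks can therefore balance only if $\varphi$ is at most about $z$.

The following verification lemma is used both in the Appendix and in the examples. It holds for (2.3) with any measurable $h\ge0$.

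**Lemma 3.3.** *Let $1\le\ell<l$, and let $H\ge0$ be a bounded measurable function vanishing outside $[\ell,l]$. Suppose that $h(Y_t)\ge H(\Phi_t)$ for all $t$. Put*
$$q(u)=\int_\ell^l(w-u)^+\,\frac{2H(w)(1+w)}{w^2}\,dw.$$
*If $q(0)\ge1$, then $V(y,\varphi)\ge1-q(\varphi)$.*

*Proof.* The function $q$ is nonnegative, is affine on $[0,1]$, and has $q(0)\ge1$. Hence $1\wedge u\ge1-q(u)$ for all $u\geq 0$. Also $\frac12u^2q''(u)=H(u)(1+u)$ almost everywhere, and $d\Phi=\Phi\,dW^0$. For bounded $\tau$, Itô's formula gives
$$\mathsf E_0q(\Phi_\tau)\le q(\varphi)+\mathsf E_0\int_0^\tau h(Y_t)(1+\Phi_t)\,dt.$$
Insert these two inequalities in (2.3). $\square$

## 4. The range of the least favorable distribution

Our main result is the following.

**Theorem 4.1.** (I) *There is an absolute constant $C$ such that, under Assumption 2.2, all least favorable odds satisfy*
$$v\le\min\Big\{\frac{\varphi_0}{1+\varphi_0},\ \ e^{11-\varphi_0},\ \ \Big(1+\frac C{\varphi_0}\Big)e^{-\varphi_0-2}\Big\}. \tag{4.1}$$

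(II) *For every $\varphi>0$ there is a sequence of problems with smooth coefficients, $\rho^2$ strictly decreasing and $K>-1/2$, along which $\varphi_0\to\varphi$ and*
$$\lim v=\frac\varphi{1+\varphi}\quad\text{if }\varphi\le1,\qquad\qquad\lim v>e^{-\varphi-2}\quad\text{if }\varphi>1.$$

*Proof.* The first bound in (4.1) follows from $V(\varphi)\le\varphi$.

For the other two, consider the Bayes test for some $\varphi\in[1,\varphi_0)$. The line $\pi\mapsto(1-\pi)R_0+\pi R_1$ is at most $v$ at odds $\varphi$ and at least $v$ at odds $\varphi_0$. Hence $R_1\ge R_0$, and so
$$\frac{V(\varphi)}{1+\varphi}\le R_1\le\varphi R_1-(\varphi-1)R_0. \tag{4.2}$$
If $\varphi_0>30$, apply Theorem 3.1(III) and let $\varphi\uparrow\varphi_0$. This gives the third bound. Enlarging $C$ covers $\varphi_0\le30$.

The second bound is trivial for $\varphi_0\le11$. For $\varphi_0>11$, apply Theorem 3.1(I) with $m=\varphi-9$, and Theorem 3.1(II) with $V^2\le V$. Letting $\varphi\uparrow\varphi_0$ in (4.2), we obtain
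$$v\le\frac{\varphi_0}{\varphi_0-9}\,e^{8-\varphi_0}+\frac{1+\varphi_0}{\varphi_0^{3/2}}\,v\le\frac{11}2e^{8-\varphi_0}+\frac v3 .$$
Thus $v\le e^{11-\varphi_0}$. Statement (II) is proved by Examples 1 and 2 below. $\square$

**Remark 4.2.** When $\varphi_0\ge\frac12\log(1/v)$, taking logarithms in (4.1) gives
$$\varphi_0\le\log(1/v)-2+O\big(1/\log(1/v)\big).$$
For smaller $\varphi_0$ this is trivial. By (II), neither the coefficient of the logarithm nor the constant $-2$ can be lowered. The constant $C$ produced by our proof is very large, so the bound $\varphi_0\le\log(1/v)+11$ is the one to use numerically. We do not determine the exact extremal value of $v$ for a fixed $\varphi_0>1$.

### 4.1. Examples

A *step problem* is the problem (2.2)–(2.3), over bounded stopping times, with $Y_0=0$, constant $k$ and $h=b\,1_{[r,\infty)}$. It violates Assumption 2.1, but it can be approximated as follows.

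Take constants $k_n\ge k$ with $k_n\to k$. Take smooth, strictly increasing, uniformly bounded functions $h_n\ge h$ with $\inf h_n>0$, converging to $h$ locally uniformly off $r$. By (2.4), these define problems satisfying Assumption 2.1, with $\rho^2$ strictly decreasing and $K=k_n-\frac12$.

**Lemma 4.3.** *The minimax risks of these problems converge to that of the step problem. Every limit point of their least favorable distributions is least favorable for the step problem.*

*Proof.* Drive all the problems by the same $Z$. Then $Y^n_t=Y_t+(k_n-k)t\ge Y_t$, so $V_n\ge V$. For each bounded $\tau$, the expectations in (2.3) converge by dominated convergence, so $\limsup V_n\le V$. The Bayes risks are $1$-Lipschitz in $\pi$, and hence they converge uniformly. $\square$

In the first two examples $k=0$, so that $\Phi_t=\Phi_0e^{Y_t}$, and we take $k_n=1/n$. Let $r\ge0$, $\lambda>0$ and $\ell=\varphi e^r\ge1$, and define $b$ by
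$$\frac1{2b}=\ell(e^\lambda-1)+\lambda. \tag{4.3}$$
Lemma 3.3 applies with $l=\ell e^\lambda$ and $H=b\,1_{[\ell,l]}$, because (4.3) says that $q(0)=1$. It gives
$$V(\varphi)\ge2b\varphi\Big(\lambda+\frac{1-e^{-\lambda}}\ell\Big). \tag{4.4}$$

**Example 1 (the upper bound is sharp).** Let $\varphi>1$ and $r=0$. Let $\lambda>0$ solve $\lambda=(\varphi+2)(1-e^{-\lambda})$. Then (4.3) reads $1/(2b)=(\lambda-2)e^\lambda+\lambda+2$.

Consider the test that stops with $d=1$ when $Y$ reaches a level $x>0$, and with $d=0$ at time $T$ if this has not happened. For $Y$ killed at $x$, the expected occupation density at $y\in[0,x]$ is $2(1-e^{y-x})$ under $\mathsf P_1$, and $e^{-y}$ times this under $\mathsf P_0$. As $T\to\infty$, the two risks therefore tend to
$$a_0(x)=e^{-x}+2b(1-e^{-x}-xe^{-x}),\qquad a_1(x)=2b(x-1+e^{-x}).$$
Substitution shows that
$$a_0(\lambda)=a_1(\lambda)=v_*:=\frac{\lambda-1+e^{-\lambda}}{(\lambda-2)e^\lambda+\lambda+2},$$
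and that the right side of (4.4) equals $(1+\varphi)v_*$. Thus $V(\psi)\le(1+\psi)v_*$ for all $\psi$, with equality at $\psi=\varphi$.

In particular, $\lambda$ minimizes $a_0+\varphi a_1$. Since $a_1'(\lambda)>0$, it does not minimize $a_0+\psi a_1$ for any $\psi\ne\varphi$. So $\varphi$ is the only maximizer in (2.1). Finally, $e^\lambda>1+\lambda$ gives
$$v_*>e^{-\lambda}>e^{-\varphi-2}.$$
Lemma 4.3 now proves Theorem 4.1(II) for $\varphi>1$.

**Example 2 (the lower bound is sharp).** Let $\varphi\le1$ and $r=-\log\varphi$, so that $\ell=1$. Waiting for $Y$ to reach $r$ is free. This level is reached with probability $1$ under $\mathsf P_1$ and with probability $\varphi$ under $\mathsf P_0$. Hence $V(\psi)\le\psi\wedge\varphi$ for all $\psi$. On the other hand, (4.4) gives
$$V(\varphi)\ge\varphi\,\frac{\lambda+1-e^{-\lambda}}{\lambda+e^\lambda-1}\longrightarrow\varphi\qquad(\lambda\downarrow0).$$
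The function $(\psi\wedge\varphi)/(1+\psi)$ increases strictly up to $\psi=\varphi$ and decreases strictly afterwards. So $\varphi_0\to\varphi$ and $v\to\varphi/(1+\varphi)$ as $\lambda\downarrow0$. Lemma 4.3 and a diagonal argument complete the proof of Theorem 4.1(II).

**Example 3 (the condition on $\rho^2$ is needed).** Repeat Example 2 with $k_n=0$, and apply the reflection described after Assumption 2.2. This gives problems with $K\equiv-1/2$ in which $v$ is arbitrarily small and $\varphi_0$ is arbitrarily close to $(1-v)/v$.

**Example 4 (the condition on $K$ is needed).** Take the step problem with $k=-1$, $r=0$ and small $b$. The drift of $Y$ is $-3/2$ under $\mathsf P_0$ and $-1/2$ under $\mathsf P_1$. The expected total times spent in $[0,\infty)$ are $2/9$ and $2$, respectively. Observing for a very long time shows that $V(\psi)\le b(2/9+2\psi)$, whence
$$v\le2b-\frac{16b}{9(1+\varphi_0)}. \tag{4.5}$$

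Under $\mathsf P_1$, the expected time in $[0,\infty)$ starting from $y$ is $g(y)=2e^y$ for $y\le0$ and $g(y)=2+2y$ for $y\ge0$. In both cases $g(y)\le4e^{y/2}$. Put $L=\Phi/\Phi_0$. Then $e^Y$ is a $\mathsf P_1$-martingale, and
$$(L_te^{Y_t/2})^{10/9}=\exp\big(\tfrac53W^0_t-\tfrac{25}{18}t\big)$$
is a $\mathsf P_0$-martingale. For any test with bounded $\tau$, Hölder's inequality gives
$$\mathsf E_1g(Y_\tau)\le4\,\mathsf E_0\big[L_\tau e^{Y_\tau/2};d=1\big]+4\,\mathsf E_1\big[e^{Y_\tau/2};d=0\big]\le4R_0^{1/10}+4R_1^{1/2}.$$
Therefore
$$R_1\ge b\big(2-\mathsf E_1g(Y_\tau)\big)\ge2b-4b\big(R_0^{1/10}+R_1^{1/2}\big).$$
By Jensen's inequality this also holds for mixtures of tests, so $v\ge2b-8bv^{1/10}$. Together with (4.5), this gives $1+\varphi_0\ge\frac29v^{-1/10}$.

Lemma 4.3 with $k_n=-1$ now yields problems with $\rho^2$ strictly decreasing, $K\equiv-3/2$, $v$ arbitrarily small, and $1+\varphi_0\ge\frac15v^{-1/10}$.

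## 5. The case of Bessel processes

Let $\mathcal X=(0,\infty)$, $\sigma=1$ and $\mu_i(x)=(\delta_i-1)/(2x)$, where $2\le\delta_0<\delta_1$. Assumptions 2.1 and 2.2 hold, with $K=(\delta_0-2)/(\delta_1-\delta_0)$. By Brownian scaling, the problem depends on $c$ and $x_0$ only through $\varepsilon=cx_0^2$.

If $(\delta_1-\delta_0)^2\le4(3\delta_0+\delta_1-8)$, put
$$p=\frac{3\delta_0+\delta_1-8}{4(\delta_0+\delta_1-4)},\qquad\gamma=\frac{(\delta_1-\delta_0)^2}{16(\delta_0+\delta_1-4)}. \tag{5.1}$$
Otherwise put
$$p=\gamma=1-\frac{8\delta_1}{(\delta_1-\delta_0+4)^2}. \tag{5.2}$$

**Theorem 5.1.** *Fix $2\le\delta_0<\delta_1$ and let $\varepsilon\to0$.*

(I) *For any choice of least favorable odds, $\varphi_0/(1+\varphi_0)\to p$.*

(II) *The minimax risk is $v=\varepsilon^{\gamma+o(1)}$.*

(III) *The Bayes test for the uniform prior satisfies*
$$\frac{R_0\vee R_1}{v}\to\frac{p\vee(1-p)}{p^p(1-p)^{1-p}}.$$

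*Proof.* Take $c=1$ and $x_0^2=\varepsilon$, and write $V(\varepsilon,\varphi)$ for the value. Put
$$\nu_i=\frac{\delta_i}2-1,\qquad\alpha=\nu_1-\nu_0,\qquad\bar\nu=\frac{\nu_0+\nu_1}2,\qquad n=\log\frac1\varepsilon.$$
In this proof we use the clock $\int X_s^{-2}\,ds$. By Lamperti's relation ([9, Chapter XI]), $X^2$ becomes $S_t=\varepsilon e^{2\xi_t}$, where $\xi$ is a Brownian motion started at $0$ with drift $\nu_i$ under $\mathsf P_i$. The cost rate is $S_t$, and $\Phi_t=\varphi\exp(\alpha(\xi_t-\bar\nu t))$. Itô's formula gives
$$\delta_i\,\mathsf E_i\int_0^\tau S_t\,dt=\mathsf E_iS_\tau-\varepsilon \tag{5.3}$$
whenever $\tau$ is bounded, or $\tau$ is finite and $S$ is bounded on $[0,\tau]$.

**(1) Tilted measures.** For $u\in(\nu_0,\nu_1)$, let $\mathsf Q^u$ be the law under which $\xi$ has drift $u$. Its density with respect to $\mathsf P_0$ on $\mathcal F_t$ is $(S_t/\varepsilon)^{\gamma(u)}(\Phi_t/\varphi)^{p(u)}$, where
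$$p(u)=\frac{u^2-\nu_0^2}{2\alpha\bar\nu},\qquad\gamma(u)=\frac{(u-\nu_0)(\nu_1-u)}{4\bar\nu}.$$
Direct calculation shows that
$$\begin{aligned}\gamma(u)\le p(u)&\iff\alpha(\nu_1-u)\le2(u+\nu_0),\\ \gamma(u)+p(u)<1&\iff\alpha(u-\nu_0)<2(u+\nu_1).\end{aligned} \tag{5.4}$$
The first condition says that $u\ge\nu_*:=(\alpha\nu_1-2\nu_0)/(\alpha+2)$. Put $\nu=\bar\nu\vee\nu_*\in(\nu_0,\nu_1)$. The case $\nu=\bar\nu$ is that of (5.1), and the case $\nu>\bar\nu$ is that of (5.2). In both cases $p=p(\nu)$ and $\gamma=\gamma(\nu)$, and
$$0<\gamma\le p<1,\qquad(p-\gamma)(\nu-\bar\nu)=0. \tag{5.5}$$

The reflected point $\tilde\nu=2\bar\nu-\nu$ has $\gamma(\tilde\nu)=\gamma$. It satisfies the second condition in (5.4), because
$$\alpha(\tilde\nu-\nu_0)=\alpha(\nu_1-\nu)\le2(\nu+\nu_0)<2(\tilde\nu+\nu_1).$$
If $\nu=\bar\nu$, this shows that $\gamma+p<1$, and we put $G(S,\Phi)=S^\gamma\Phi^p$. If $\nu>\bar\nu$, a point slightly to the right of $\tilde\nu$ has exponents $(\gamma',p')$ with $\gamma'>\gamma$ and $\gamma'+p'<1$. We then put $G(S,\Phi)=S^\gamma\Phi^p+S^{\gamma'}\Phi^{p'}$. In both cases $G(S_t,\Phi_t)$ is a positive $\mathsf P_0$-martingale.

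**(2) Upper bound.** The conditions on the exponents give $G\ge1\wedge\Phi$ on the set $A=\{S\ge\Phi\wedge\Phi^{-1}\}$. Hence $V\le G$ on $A$.

From a point outside $A$, stop at the entry time $\zeta$ of $A$. It is no later than the hitting time of $S=1$, which is finite because $\nu_i\ge0$. At time $\zeta$ we have $S(1+\Phi)\le2(1\wedge\Phi)$. By (5.3) and $\delta_i\ge2$, this test has $R_0+\varphi R_1\le2\mathsf E_0[1\wedge\Phi_\zeta]$. Optional stopping therefore gives
$$V(\varepsilon,\varphi)\le2G(\varepsilon,\varphi)\qquad\text{for all }\varepsilon,\varphi>0. \tag{5.6}$$

**(3) Lower bound.** Let $\varphi=1$ and $\mathsf Q=\mathsf Q^\nu$. Use (5.3), the inequality $1\wedge\Phi+S(1+\Phi)\ge(1\wedge\Phi)(1\vee S\Phi)$, and a change of measure. With the infimum taken over bounded $\tau$, this gives
$$V(\varepsilon,1)+\varepsilon\ge\frac{\varepsilon^\gamma}{\delta_1}\inf_\tau\mathsf E_{\mathsf Q}\,e^{\Gamma_\tau},\qquad\Gamma=(1-\gamma)\log^+(S\Phi)-Z^--(p-\gamma)Z.$$
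Write $\xi_t=\nu t+W_t$, so that $Z_t=\alpha(\nu-\bar\nu)t+\alpha W_t$. By (5.5),
$$\Gamma_t\ge(1-\gamma)(2\nu t-n)^+-(2+3\alpha)|W_t|.$$
With $\mathsf Q$-probability at least $1-2e^{-2}$, we have $|W_t|\le\sqrt n+t/\sqrt n$ for all $t$. On this event $\inf_t\Gamma_t\ge-O(\sqrt n)$ for large $n$. Since $\gamma<1$, there is a constant $C_1$ such that, for small $\varepsilon$,
$$V(\varepsilon,1)\ge\varepsilon^\gamma e^{-C_1\sqrt n}. \tag{5.7}$$

**(4) A ratio limit.** We show that, for each fixed $\varphi>0$,
$$V(\varepsilon,\varphi)/V(\varepsilon,1)\to\varphi^p. \tag{5.8}$$
Let $T$ be the first time at which $\xi=\beta:=(1-\gamma)n/4$. Then $S_T=\varepsilon':=\varepsilon^{(1+\gamma)/2}$. We have
$$0\le V(\varepsilon,\varphi)-\mathsf E_0V(\varepsilon',\Phi_T)\le(1+\varphi)\varepsilon'. \tag{5.9}$$
For the upper estimate, wait until $T$, then use the Bayes test, and apply (5.3). For the lower estimate, take any $\tau$. On $\{\tau\ge T\}$, the conditional loss given $\mathcal F_T$ is at least $V(\varepsilon',\Phi_T)$. On $\{\tau<T\}$, the supermartingale property of $1\wedge\Phi$ gives $1\wedge\Phi_\tau\ge\mathsf E_0[V(\varepsilon',\Phi_T)\mid\mathcal F_\tau]$.

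Put $w(\psi)=\min\{2,\,V(\varepsilon',\psi)/(\varepsilon'^{\gamma}\psi^p)\}$. By (5.6), the difference $V(\varepsilon',\psi)-\varepsilon'^\gamma\psi^pw(\psi)$ vanishes if $\nu=\bar\nu$. Otherwise it lies between $0$ and $2\varepsilon'^{\gamma'}\psi^{p'}$, so its $\mathsf P_0$-mean at $\psi=\Phi_T$ is $O(\varepsilon^{\gamma'})$. Changing measure in (5.9), we find $\eta>0$ such that
$$V(\varepsilon,\varphi)=\varepsilon^\gamma\varphi^p\big(J(\varphi)+O(\varepsilon^\eta)\big),\qquad J(\varphi)=\mathsf E_{\mathsf Q}\,w(\Phi_T). \tag{5.10}$$

Under $\mathsf Q$, the time $T$ has density
$$f(t)=\beta(2\pi t^3)^{-1/2}\exp\Big(-\frac{(\beta-\nu t)^2}{2t}\Big)1_{\{t>0\}}.$$
Changing the prior only shifts this density: with $a=\log\varphi/(\alpha\bar\nu)$,
$$J(\varphi)=\int_{\mathbb R}w\big(e^{\alpha(\beta-\bar\nu t)}\big)f(t+a)\,dt.$$
For $|t-\beta/\nu|\le2n^{7/8}$,
$$(\log f)'(t)=-\frac3{2t}+\frac{\beta^2}{2t^2}-\frac{\nu^2}2=O(n^{-1/8}).$$
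The Gaussian tail bounds for $W$ and its running maximum give $\mathsf Q(|T-\beta/\nu|>\frac12n^{7/8})\le2e^{-c_1n^{3/4}}$ for some $c_1>0$. Since $0\le w\le2$, it follows that
$$J(\varphi)=\big(1+O(n^{-1/8})\big)J(1)+O\big(e^{-c_1n^{3/4}}\big).$$
By (5.7) and (5.10), $J(1)\ge\frac12e^{-C_1\sqrt n}$ for large $n$. Both additive errors are therefore negligible, and (5.8) follows.

**(5) Conclusion.** By (5.8), the Bayes risk divided by $V(\varepsilon,1)$ converges to $\pi^p(1-\pi)^{1-p}$ for $0<\pi<1$. These functions are concave, and the limit has its only maximum at $\pi=p$. Hence the maximizers and the maxima converge. This proves (I) and gives
$$v/V(\varepsilon,1)\to p^p(1-p)^{1-p}.$$
Statement (II) now follows from (5.6) and (5.7).

For the Bayes test at $\varphi=1$, the line $R_0+\psi R_1$ supports $V(\varepsilon,\psi)$ at $\psi=1$. So (5.8) gives $R_1/V(\varepsilon,1)\to p$ and $R_0/V(\varepsilon,1)\to1-p$. This proves (III). $\square$

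**Remark 5.2.** The limit always satisfies $p\ge p(\bar\nu)\ge1/4$. For $\delta_0=2$, it equals $1/4$ throughout $2<\delta_1\le6$, and it equals $(\delta_1-2)^2/(\delta_1+2)^2$ for $\delta_1\ge6$. For dimension two against dimension three, $v=\varepsilon^{1/16+o(1)}$. In that case the uniform prior leads to a maximal risk which is asymptotically $3^{1/4}\approx1.32$ times the minimax risk.

## A. Appendix: Proof of Theorem 3.1

Assumption 2.2 holds throughout, and we abbreviate $h_t=h(Y_t)$. If the state interval of $Y$ is bounded below, we extend $h$ to the left by its infimum. The proof has five steps. It uses no smoothness of the value function or of the boundaries.

**(1) Monotonicity.** Put $N(y,\varphi)=V(y,\varphi)/\varphi\le1$.

**Lemma A.1.** *The function $V$ is continuous and nondecreasing in each variable. For $a\ge0$,*
$$N(y+a,\varphi e^a)\le N(y,\varphi)\le N(y+a,\varphi)\le e^aN(y,\varphi). \tag{A.1}$$

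*Proof.* Since $V=\inf(R_0+\varphi R_1)$, it is concave and nondecreasing in $\varphi$. It is nondecreasing in $y$ by comparison of solutions, as in [3, Lemma A.2]. A change of measure gives
$$N(y,\varphi)=\inf_\tau\mathsf E_1\Big[1\wedge\Phi_\tau^{-1}+\int_0^\tau h_t(1+\Phi_t^{-1})\,dt\Big].$$
Let $\eta$ be the first time at which $\Phi=\varphi e^a$. It is finite under $\mathsf P_1$, and $Y_\eta\ge y+a$ because $U$ is nondecreasing. In particular, $y+a$ is a state.

On $\{\tau\ge\eta\}$, the conditional loss given $\mathcal F_\eta$ is at least $N(Y_\eta,\varphi e^a)\ge N(y+a,\varphi e^a)$. On $\{\tau<\eta\}$, the loss is at least $1\wedge(\varphi e^a)^{-1}\ge N(y+a,\varphi e^a)$. This proves the first inequality in (A.1).

It follows that $V(y+a,\varphi)\le V(y+a,\varphi e^a)\le e^aV(y,\varphi)$. This is the last inequality, and it also gives continuity. $\square$

From now on $(\tau,d)$ is the Bayes test. For $t\le\tau$, define the conditional risks
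$$R_i(t)=\mathsf E_i\Big[1_{\{d\ne i\}}+\int_t^\tau h_s\,ds\,\Big|\,\mathcal F_t\Big].$$
They have continuous versions because the filtration is Brownian. By the Markov property, they are the risks of the Bayes test started at $(Y_t,\Phi_t)$. Hence
$$V(Y_t,\psi)\le R_0(t)+\psi R_1(t)\quad\text{for all }\psi,\text{ with equality at }\psi=\Phi_t. \tag{A.2}$$

**(2) The cost of observation.** Statement (I) follows from the next lemma with $\zeta=\tau$.

**Lemma A.2.** *Let $m\ge1$ and $\kappa=(2-4/m)^+$. For every stopping time $\zeta\le\tau$,*
$$\varphi\,\mathsf E_1\int_0^\zeta h_t\,dt-m\,\mathsf E_0\int_0^\zeta h_t\,dt-m\,\mathsf P_0(\Phi_\zeta>m)\le\frac\varphi m\,e^{-m-1-\kappa}.$$

*Proof.* We may assume that $\tau>0$. For a process started at $(U_0,Z_0)=(u,z)$ with $z>0$, we have $h_t\ge h(u+Z_t)$. Apply Lemma 3.3 with $\ell=1$, $l=e^z$ and $H(w)=h(u+\log w)$ on $[\ell,l]$. It shows that $V(u+z,e^z)<1$ forces $q(0)<1$, and hence
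$$\int_0^z2h(u+s)e^s\,ds\le1. \tag{A.3}$$
So (A.3) holds at $(u,z)=(U_t,Z_t)$ whenever $t<\tau$ and $Z_t>0$. By continuity it also holds at $t=\tau$.

Put $a=\log m\ge0$ and
$$f(u,z)=\int_a^{z\vee a}2h(u+s)(1-e^{a-s})(1-e^{s-z})\,ds.$$
Then $f$ is nonnegative, of class $C^{1,2}$ and nondecreasing in $u$. It satisfies
$$\tfrac12(f_{zz}+f_z)=h(u+z)(1-me^{-z})^+. \tag{A.4}$$

We estimate $f$ at a point where (A.3) holds and $x:=z-a>0$. On $[a,z]$, the nonnegative nondecreasing function $h(u+\cdot)$ is a positive mixture of the indicators of $[z-t,z]$, $0<t\le x$. Comparing $f$ with the integral in (A.3), one indicator at a time, gives $f(u,z)\le e^{-z}\sup_{0<t\le x}D(t)$, where
$$D(t)=\frac1{1-e^{-t}}\int_0^t(1-e^{s-x})(1-e^{-s})\,ds=\frac{t(1+e^{-x})}{1-e^{-t}}-1-e^{t-x}.$$
The first expression shows that $D(t)\le t$. In the second, use $e^{-x}\le e^{-t}$ and $e^{t-x}\ge1+t-x$ to get
$$D(t)\le x-2+\frac{2t}{e^t-1}\le x-2+\frac4t.$$
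Thus $D(t)\le m$ if $t\le m$, and $D(t)\le x-\kappa$ if $t>m$. It follows that
$$f(u,z)-me^{-z}\le\frac{e^{-x}}m(x-\kappa-m)^+\le\frac{e^{-m-1-\kappa}}m. \tag{A.5}$$

In particular, $f(U_t,Z_t)$ is bounded on $[0,\tau]$. Apply Itô's formula under $\mathsf P_1$, using (A.4) and $f_u\,dU\ge0$. After localization we obtain
$$\mathsf E_1\int_0^\zeta h_t\Big(1-\frac m{\Phi_t}\Big)^+dt\le\mathsf E_1f(U_\zeta,Z_\zeta)\le m\,\mathsf E_1\big[\Phi_\zeta^{-1};\Phi_\zeta>m\big]+\frac{e^{-m-1-\kappa}}m.$$
The last step uses (A.5) and the fact that $f=0$ for $z\le a$. Drop the positive part, multiply by $\varphi$, and use $d\mathsf P_0=(\varphi/\Phi)\,d\mathsf P_1$. $\square$

**(3) The volatility of the value.** Put $M_t=R_0(t)/\Phi_t$, which is a nonnegative $\mathsf P_1$-supermartingale on $[0,\tau]$. By (A.2), $N_t:=N(Y_t,\Phi_t)=M_t+R_1(t)$. Martingale representation gives a process $\chi$ such that
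$$dN_t=-h_t(1+\Phi_t^{-1})\,dt+\chi_t\,dW^1_t,\qquad t\le\tau.$$

**Lemma A.3.** *Almost surely, $-M_t\le\chi_t\le0$ for almost every $t<\tau$.*

*Proof.* Put $V_t=\Phi_tN_t$. For $s<t\le\tau$, let $\Delta$ denote the increment over $[s,t]$. If $\Delta Y\le0$, then monotonicity and (A.2) give
$$V_t\le V(Y_s,\Phi_t)\le V_s+R_1(s)\,\Delta\Phi.$$
If $\Delta Y\ge0$, the same argument with $s$ and $t$ exchanged gives $\Delta V\ge R_1(t)\,\Delta\Phi$. In either case,
$$\Delta V\,\Delta Y\ge R_1(t')\,\Delta\Phi\,\Delta Y\qquad\text{for some }t'\in\{s,t\}.$$
Sum over partitions whose mesh tends to zero. Since $R_1(\cdot)$ is continuous, we get $d\langle V,Y\rangle_t\ge R_1(t)\,d\langle\Phi,Y\rangle_t$. This says that $\Phi_t(\chi_t+N_t)\ge\Phi_tR_1(t)$, that is, $\chi_t\ge-M_t$.

Next, let $\widehat N=N(Y_s+\Delta U,\Phi_s)$. Since $Y_t=Y_s+\Delta U+\Delta Z$, the first inequality in (A.1) gives $(N_t-\widehat N)\Delta Z\le0$ for either sign of $\Delta Z$. The other two give $0\le\widehat N-N_s\le e^{\Delta U}-1$. Hence
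$$\Delta N\,\Delta Z\le(e^{\Delta U}-1)\,|\Delta Z|.$$
The sums of the right side tend to zero, because $U$ is continuous and of finite variation and $Z$ is continuous. So $d\langle N,Z\rangle_t\le0$, that is, $\chi_t\le0$. $\square$

**(4) The error probability.** Put
$$\Theta_t=N_t^2\Phi_t^{-1/2},\qquad\zeta=\tau\wedge\inf\{t:9M_t\ge N_t\}.$$
Under $\mathsf P_1$, the drift of $\Theta$ is at most $\Phi^{-1/2}(\chi^2-N\chi-N^2/8)$. Before $\zeta$, Lemma A.3 gives $|\chi|\le N/9$. Since $\frac1{81}+\frac19<\frac18$, the process $\Theta_{t\wedge\zeta}$ is a nonnegative supermartingale.

If $9M_\zeta\ge N_\zeta$, then
$$\mathsf P_1(d=0\mid\mathcal F_\zeta)\le R_1(\zeta)=N_\zeta-M_\zeta\le8M_\zeta.$$
Otherwise $\zeta=\tau$. In that case $d=0$ implies $\Phi_\tau\le1$ and $N_\tau=1$, so $1_{\{d=0\}}\le\Theta_\zeta$. Therefore
$$e_1\le\mathsf E_1[8M_\zeta+\Theta_\zeta]\le8M_0+\Theta_0.$$
Multiplying by $\varphi$ proves Statement (II).

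**(5) The sharp constant.** First consider any initial state with odds $4$, and recall that $R_0\le V\le1$. Statement (I) with $m=R_0^{-1/2}$ gives $4T_1\le2\sqrt{R_0}$; if $R_0=0$, let $m\to\infty$. By Statement (II),
$$V=R_0+4e_1+4T_1\le9R_0+\frac V8+2\sqrt{R_0}.$$
Hence $V\le\frac{88}7\sqrt{R_0}$, and so $V^2/8\le20R_0$. A second use of (II) gives $4e_1\le28R_0$. Together with (I), this shows that at odds $4$, for every initial state and every $m\ge29$,
$$4R_1-mR_0\le4T_1-(m-28)R_0\le\frac{4e^{27-m}}{m-28}. \tag{A.6}$$

Now let $\varphi\ge30$ and $m=\varphi-1$. Let $\eta$ be the first time at which $\Phi=4$, and put $\zeta=\tau\wedge\eta$. The event $\{\tau<\eta\}$ contains $\{\Phi_\zeta>m\}$, and on it $d=1$. Conditioning at $\eta$ and changing measure, we get
$$\begin{aligned}\varphi R_1&=\varphi\,\mathsf E_1\int_0^\zeta h_t\,dt+\mathsf E_0\big[4R_1(\eta);\,\eta\le\tau\big],\\ R_0&\ge\mathsf E_0\int_0^\zeta h_t\,dt+\mathsf P_0(\Phi_\zeta>m)+\mathsf E_0\big[R_0(\eta);\,\eta\le\tau\big].\end{aligned}$$
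Subtract $m$ times the second line from the first. Lemma A.2 bounds the terms up to time $\zeta$, and (A.6) bounds the terms at time $\eta$. Thus
$$\varphi R_1-mR_0\le\frac\varphi m\,e^{-m-3+4/m}+\frac{4e^{27-m}}{m-28}.$$
With $m=\varphi-1$, this is Statement (III). $\square$
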